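# The Limits of Approximate Embedding of Informative Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how well a finite class of boolean functions can be approximated by half-spaces in $\mathbb R^M$ when the target and the input are drawn independently. Tishby and Troyansky proposed that polynomial dimension suffices for "informative" classes. We take this term to mean that, under every prior and every input distribution, the mean squared correlation of two random hypotheses is at least $\sigma$.

We first construct two families of such classes that are hard to embed, and then prove that they are the worst possible.

Our main result determines, up to absolute constants and for every $M\ge\sigma^{-2}$, the advantage over guessing that can be guaranteed. As $M$ grows it is $(\sigma\log^2M)^{1/3}$, then $\sigma^{1/4}$, then $(\sigma\log M)^{1/2}$. It becomes constant only when $\log M$ is of order $1/\sigma$. For classes with discrepancy at least $\Delta$ under all product distributions, and for $M\ge\Delta^{-200}$, the answer is $\Theta(\min\{1,\Delta\sqrt{\log M}\})$.

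## 1 Introduction

A standard way to learn a class is to represent its inputs by points and its hypotheses by half-spaces. Exact representations can require very high dimension. This is so for classes of small VC-dimension [2, 3], for classes of small statistical query (SQ) dimension [18], and even for classes with distribution-free SQ learners [14]. Lower bounds are also known for approximate representations when the input distribution may depend on the target and on the embedding [4].

Tishby and Troyansky [20] considered a more forgiving problem. A prior and an input distribution are fixed, and only most labels have to be correct. They argued that a lower bound $\sigma$ on the "metric variance", persisting when the distributions are restricted, gives small error in dimension polynomial in $1/\sigma$ and the VC-dimension. We use the averaged form of their condition, for reasons given in section 5.1.

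Two guarantees follow from known results. Dimension one gives advantage $\Omega(\sqrt\sigma)$, by Grothendieck's inequality. Dimension $\exp(O(1/\sigma))$ gives small constant error, by Haussler's covering bound [7, 11], because the VC-dimension is at most $1/\sigma$. To our knowledge the behavior between these extremes has not been determined. We show that for $M\ge\sigma^{-2}$ it is as follows, up to constant factors.

| Range of $\ln M$ | Best guaranteed advantage |
|---|---|
| up to $\sigma^{-1/8}$ | $(\sigma\ln^2M)^{1/3}$ |
| $\sigma^{-1/8}$ to $\sigma^{-1/2}$ | $\sigma^{1/4}$ |
| $\sigma^{-1/2}$ to $\sigma^{-1}$ | $(\sigma\ln M)^{1/2}$ |
| beyond $\sigma^{-1}$ | $1$ |

Thus polynomial dimension improves the exponent of $\sigma$ from $1/2$ to $1/3$ and no further. There is also a long range in which added dimensions do not improve the order of the guarantee.

In section 3 we construct the hard classes. The main theorem is in section 4, where we prove them optimal. Most of the work lies there: starting from an arbitrary class that is hard to embed, we must find distributions under which its hypotheses are almost uncorrelated. The same proof gives the optimal guarantee in terms of product discrepancy. In section 5 we discuss the consequences for [20], for boosting, and for a dimension bound stated by Karchmer and Malach [12].

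Our methods draw on several sources. The counting argument follows [1, 3]. Set intersection patterns are the known extremal examples for sparse matrices of low rank [9]. Lemma 8 is a spectral form of Impagliazzo's hard-core lemma [10], using Holenstein's random threshold [8]. Lemma 9 is a variational form of the density decrement in [9, 19], and Lemma 10 is a dense model argument in the style of [16].

## 2 Preliminaries

Throughout, $L=\ln M$, the letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Products of matrices indexed by $\mathcal H\times\mathcal X$ are entrywise.

**Definition 1 (Classes and metrics)** A class is a matrix $A:\mathcal H\times\mathcal X\to\{\pm1\}$, with $\mathcal H$ and $\mathcal X$ finite. Given a prior $P$ on $\mathcal H$ and a distribution $D$ on $\mathcal X$, expectations are over $P\times D$. Points of probability zero are discarded. We set $d(h,h')=\Pr_x[A(h,x)\ne A(h',x)]$, and define $d(x,x')$ dually. We write $|P|$ and $|D|$ for the Euclidean lengths of the two probability vectors.

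**Definition 2 (Advantage)** The advantage $\mathrm{adv}_M(A;P,D)$ is the maximum of $\mathbb E[A\,\mathrm{sgn}B]$ over real matrices $B$ of rank at most $M$ with no zero entry. The least error of an embedding by homogeneous half-spaces in $\mathbb R^M$ is thus $(1-\mathrm{adv}_M)/2$.

**Definition 3 (Norms)** View a real matrix $F$ as an operator from $L^2(D)$ to $L^2(P)$, with singular values $s_1\ge s_2\ge\cdots$. Put
$$\|F\|=s_1,\qquad \|F\|_2^2=\mathbb EF^2=\sum_i s_i^2,\qquad \|F\|_\square=\max_{|f|,|g|\le1}\mathbb E[f(h)F(h,x)g(x)],$$
$$Q(F)=\mathbb E_{h,h'}\big(\mathbb E_xF(h,x)F(h',x)\big)^2=\sum_i s_i^4 .$$

Notice that $Q(A)=\mathbb E(1-2d(h,h'))^2=\mathbb E(1-2d(x,x'))^2$, and that $\|A\|_\square=\mathrm{adv}_1$.

**Definition 4 (Informative classes)** The *metric variance* and the *product discrepancy* of $A$ are
$$\sigma(A)=\min_{P,D}Q(A),\qquad \Delta(A)=\min_{P,D}\|A\|_\square .$$
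The class is *$\sigma$-informative* if $\sigma(A)\ge\sigma$.

**Proposition 1**

(a) *$Q^{1/4}$ is a norm, and $\|F\|_\square^4\le\|F\|^4\le Q(F)\le\|F\|^2\|F\|_2^2\le\|F\|_2^4$. If $|F|\le G$ entrywise, then $Q(F)\le Q(G)$.*

(b) *Passing to distributions $P'\le KP$ and $D'\le KD$ multiplies $\|F\|$ by at most $K$.*

(c) *With $p=\max\{|P|,|D|\}$, every class has $Q(A)\ge p^2$ and $\|A\|_\square\ge p/\sqrt2$.*

**Proof:** Part (a) lists standard properties of Schatten norms; its last assertion follows by expanding $Q$. For (b), the function $fP'/P$ has $L^2(P)$ norm at most $\sqrt K\|f\|_{L^2(P')}$, and likewise for $D$. For (c), assume $p=|P|$ by symmetry. The terms $h=h'$ give the first bound. Khintchine's inequality with random signs $f(h)$ gives the second. □

We use two classical theorems.

**Theorem 2 (Grothendieck factorization, see [15])** *For every $F$ there are probability vectors $p$ on $\mathcal H$ and $q$ on $\mathcal X$ such that, for all $f,g$,*
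$$\mathbb E[fFg]\le2\|F\|_\square\|f\|_{L^2(p)}\|g\|_{L^2(q)} .$$

The sets $\{p\le2P\}$ and $\{q\le2D\}$ each have probability at least $1/2$. After conditioning on them, the operator norm of $F$ is at most eight times its original $\|F\|_\square$. In particular,
$$\sigma(A)\le64\,\Delta(A)^2. \tag{1}$$

**Theorem 3 (Warren [21], see [1])** *For $N\ge2M$, the real $N\times N$ matrices of rank at most $M$ without zero entries have at most $(4eN/M)^{2NM}$ sign patterns.*

## 3 Informative classes that are hard to embed

In this section $M$ exceeds a large absolute constant, $N=M^3$, and $\mathcal H=\mathcal X=[N]$. Advantages are measured under the uniform distributions. The bounds on $\sigma(A)$ and $\Delta(A)$ must, of course, hold for all distributions.

**Lemma 4** *Let $A$ have independent entries, and let $\mu$ be the average of the absolute values of their means. With probability $1-o(1)$, $\mathrm{adv}_M\le\mu+M^{-1/2}$.*

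**Proof:** By Hoeffding's inequality, a fixed sign matrix has larger correlation with $A$ with probability at most $\exp(-M^5/2)$. Theorem 3 leaves only $\exp(O(M^4L))$ sign matrices to consider. □

### 3.1 Slightly biased labels

**Theorem 5** *For every $0<\gamma<1$ there is a class with*
$$\mathrm{adv}_M\le\gamma+M^{-1/2},\qquad \Delta(A)\ge c\gamma/\sqrt L,\qquad \sigma(A)\ge c\min\{\gamma^4,\gamma^2/L\}.$$

**Proof:** Take independent entries of mean $\gamma$. Lemma 4 gives the first bound. Let $k=\lceil1536\ln(9N)/\gamma^2\rceil$. If $|P|^2$ or $|D|^2$ exceeds $1/k$, Proposition 1(c) gives the required bounds on $Q(A)$ and $\|A\|_\square$. So consider $|P|^2,|D|^2\le1/k$, which forces $k\le N$.

Put $Z=A-\gamma$ and $t=\sqrt{6k\ln(9N)}$. For fixed Euclidean unit vectors, $\Pr[u^{\mathsf T}Zv\ge t]\le e^{-t^2/2}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size $9^k$. A union bound over at most $(9N)^{2k}$ choices shows that, with probability $1-o(1)$, every $k\times k$ submatrix of $Z$ has ordinary spectral norm at most $2t$.

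Sort the entries of $P$ in decreasing order and split them into blocks $P_1,P_2,\dots$ of size $k$. Since $|P_{j+1}|\le\|P_j\|_1/\sqrt k$, we have $\sum_j|P_j|\le2/\sqrt k$. The same holds for $D$. Hence
$$|P^{\mathsf T}ZD|\le 8t/k\le\gamma/2 .$$
Therefore $Q(A)^{1/4}\ge\|A\|_\square\ge\mathbb EA\ge\gamma/2$. □

### 3.2 Rare intersections

In lower dimension a harder class is obtained by fixing a few labels completely, in a pattern that no choice of distributions can avoid.

**Theorem 6** *Let $a=\lceil432L\rceil$. For every integer $q\ge a^3$ there is a class with*
$$\mathrm{adv}_M\le2a/q+2M^{-1/2},\qquad \sigma(A)\ge c\,a/q^3 .$$

**Proof:** Let $U=[a]\times[q]$ and $k=|U|=aq$. A *word* is a subset of $U$ with one element in each block $\{i\}\times[q]$. Draw independent uniform words $u_1,\dots,u_N$. Set $A(h,x)=1$ if $u_h\cap u_x\ne\emptyset$, and fill the other entries with independent fair signs.

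With probability at least $1/2$, at most a fraction $2(a/q+1/N)$ of the pairs intersect. Lemma 4, applied conditionally on the words, then gives the first bound.

*Few words are exceptional.* We consider two kinds of tests.

- For a set $\Lambda\subseteq U$ with $|\Lambda|\ge k/3$, a word fails if it has fewer than $a/4$ elements in $\Lambda$.
- For a graph $G$ on $U$ with at most $a^2k/2$ edges, a word fails if it contains a matching of $G$ with $m=\lceil a/16\rceil$ edges.

A random word fails a given test with probability at most $e^{-a/72}$. For the first kind this is Hoeffding's inequality. For the second, $a^2k\le q^2$, so the probability is at most $(q^2/2)^mq^{-2m}=2^{-m}$.

Let $b=\lceil300ak\ln k\rceil$. Since $N\le e^{a/144}$, the probability that $b$ words fail a given test is at most $e^{-ab/144}\le k^{-2a^2k}$. There are at most $2k^{a^2k}$ tests. With probability $1-o(1)$, therefore, every test is failed by fewer than $b$ words. Fix such words.

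Now let $P,D$ be arbitrary. By Proposition 1(c) we may assume $|P|^2,|D|^2\le a/q^3$. Under either distribution, the words failing any one test then have mass at most
$$\sqrt{ba/q^3}=O\big(\sqrt{\ln q/q}\big)\le1/4 .$$

*Removing popular pairs.* Let $G$ consist of the pairs $\{e,e'\}$ with $\Pr_h[e,e'\in u_h]>1/k$. It has at most $a^2k/2$ edges. Obtain $\tilde u_h$ from $u_h$ by deleting the vertices of a maximal matching of $G$ inside $u_h$. No $\tilde u_h$ contains an edge of $G$, so
$$\Pr_h[e,e'\in\tilde u_h]\le1/k\qquad\text{for all }e\ne e'. \tag{2}$$
A word that passes the test for $G$ loses fewer than $a/8$ elements.

Let $\Lambda=\{e:\Pr_h[e\in\tilde u_h]<1/(16q)\}$, and suppose that $|\Lambda|\ge k/3$. With probability at least $1/2$, the word $u_h$ passes the tests for both $G$ and $\Lambda$. Then $\mathbb E_h|\tilde u_h\cap\Lambda|\ge a/16=k/(16q)$, contrary to the definition of $\Lambda$. So $|\Lambda|<k/3$. The same argument without deletions shows that fewer than $k/3$ elements have $\Pr_x[e\in u_x]<1/(16q)$.

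*A witness of low rank.* The matrix $B(h,x)=|\tilde u_h\cap u_x|$ has rank at most $k$ and satisfies $AB=B$. By the preceding paragraph and (2),
$$\mu:=\mathbb EB\ge\frac{k}{3(16q)^2}=\frac{a}{768q},\qquad \mathbb E[B(B-1)]\le\frac{a^2}{k}=\frac aq .$$
Thus $\|B\|_2^2\le769\mu$. The trace inequality and Cauchy–Schwarz give
$$\mu=\mathbb E[AB]\le\Big(\sum_{i\le k}s_i(A)^2\Big)^{1/2}\|B\|_2\le(kQ(A))^{1/4}(769\mu)^{1/2}.$$
Hence $Q(A)\ge c\mu^2/k\ge c\,a/q^3$. □

## 4 Optimal representations by half-spaces

**Definition 5 (Guaranteed advantage)** Let $\Gamma(\sigma,M)$ be the infimum of $\mathrm{adv}_M(A;P,D)$ over all classes with $\sigma(A)\ge\sigma$ and all $P,D$. Let $\Gamma_\square(\Delta,M)$ be the same infimum over classes with $\Delta(A)\ge\Delta$.

**Theorem 7 (Optimal Euclidean embedding)**

1. *For $0<\sigma\le1/2$ and $M\ge\sigma^{-2}$,*
$$\Gamma(\sigma,M)\asymp\begin{cases}(\sigma L^2)^{1/3}& L\le\sigma^{-1/8},\\ \sigma^{1/4}&\sigma^{-1/8}\le L\le\sigma^{-1/2},\\ \min\{1,\sqrt{\sigma L}\}& L\ge\sigma^{-1/2}.\end{cases}$$
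2. *For $0<\Delta\le1/2$ and $M\ge\Delta^{-200}$,*
$$\Gamma_\square(\Delta,M)\asymp\min\{1,\Delta\sqrt L\}.$$

**Remark 1.** The upper bounds apply to every embedding, whether or not it preserves the metrics. The lower bounds are existence statements about labels. We claim neither faithfulness nor computational efficiency for them.

**Remark 2.** We have not optimized the exponent 200.

The plan is as follows. If the advantage is only $\alpha$, then $A$ splits into a part of weight $\alpha$ and a remainder of very small operator norm. We change the distributions so that the first part is evenly spread, which settles the first two regimes. Next we cancel that part by changing the weight of each pair $(h,x)$ by a factor $1+O(\alpha)$. The resulting weights do not form a product measure. We recover one by sampling about $L/\alpha^2$ inputs and passing to a posterior on the hypotheses. Each of these four steps is a lemma.

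**Lemma 8 (Decomposition)** *Let $\alpha=\mathrm{adv}_M(A;P,D)$. There is a matrix $W$ with entries in $[0,1]$ such that $\mathbb EW\le\alpha$ and $\|(1-W)A\|\le M^{-1/2}$.*

**Proof:** Let $\tau=M^{-1/2}$. Consider the compact convex sets
$$\mathcal K=\{(1-W)A:\ 0\le W\le1,\ \mathbb EW\le\alpha\},\qquad \mathcal B=\{F:\|F\|\le\tau\}.$$
Suppose they are disjoint. Take a pair $R\in\mathcal K$, $F\in\mathcal B$ that is closest in $\|\cdot\|_2$, and put $B=R-F\ne0$.

The matrix $F$ is obtained from $R$ by truncating its singular values at $\tau$. Since $\|R\|_2\le1$, fewer than $M$ of them exceed $\tau$, so $B$ has rank at most $M-1$. Since $R$ is the point of $\mathcal K$ nearest to $F$, every $R'\in\mathcal K$ satisfies
$$\mathbb E[BR']\ge\mathbb E[BR]=\sum_is_i(R)\,(s_i(R)-\tau)_+>0. \tag{3}$$

Put $Y=AB$. Choose $\theta$ and $0\le W\le 1$ with $\mathbb EW=\alpha$, such that $W=1$ where $Y>\theta$ and $W=0$ where $Y<\theta$. We show that $\mathbb E[(1-W)Y]\le0$, contradicting (3).

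This is immediate if $\theta\le0$. Otherwise let $\bar Y$ be $Y$ clipped to $[-\theta,\theta]$, and let $t$ be uniform on that interval. The matrix $B-t$ has rank at most $M$ and almost surely has no zero entry. Hence
$$\alpha\theta\ge\theta\,\mathbb E_t\mathbb E[A\,\mathrm{sgn}(B-t)]=\mathbb E\bar Y\ge\alpha\theta+\mathbb E[(1-W)Y].$$
The last step holds because $\bar Y=\theta$ where $W>0$, and $\bar Y\ge Y$ where $W<1$. □

**Notation:** A matrix is *$m$-bit* if $\mathcal H$ and $\mathcal X$ can each be partitioned into at most $2^m$ parts so that the matrix is constant on every product of parts.

**Lemma 9 (Spreading)** *Let $0\le W\le1$ and $\mathbb EW\le\alpha$, where $\alpha>0$, and let $\ell\ge1$. There are distributions $P'\le e^\ell P$ and $D'\le e^\ell D$ under which $\mathbb EW\le\alpha$,*
$$Q(W)\le C(\alpha^4+\alpha^3/\ell^2), \tag{4}$$
*and, for all $m\ge1$ and all $m$-bit matrices $0\le f\le1$,*
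$$\mathbb E[Wf]\le4\alpha\,(\mathbb Ef+m/\ell). \tag{5}$$

**Proof:** Put $\lambda=\ell/\alpha$, and let $P',D'$ minimize
$$\Psi(P',D')=\lambda\,\mathbb E_{P'\times D'}W+\mathrm{KL}(P'\|P)+\mathrm{KL}(D'\|D).$$
The minimum is at most $\Psi(P,D)\le\ell$. From now on expectations and norms refer to $P',D'$. Let $r_0=\mathbb EW\le\alpha$, and let $r_1(h)$ and $r_2(x)$ be the row and column means of $W$.

By the Gibbs variational principle, $P'=Pe^{-\lambda r_1}/Z$, where $-\ln Z=\lambda r_0+\mathrm{KL}(P'\|P)\le\ell$. Thus $P'\le e^{\ell-\lambda r_1}P$, and similarly for $D'$. This gives the density bounds, and also
$$\Pr[r_i>(1+s)\alpha]\le e^{-\ell s}\qquad(i=1,2;\ s\ge0).$$
Consequently $\mathbb Er_i^2\le5\alpha^2$ and $\mathbb E(r_i-2\alpha)_+\le\alpha/\ell$.

Let $W^\circ=W-r_1-r_2+r_0$, whose row and column means vanish. Substituting the formulas for $P'/P$ and $D'/D$ shows that, for all $P'',D''$,
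$$0\le\Psi(P'',D'')-\Psi(P',D')=\lambda\,\mathbb E_{P''\times D''}W^\circ+\mathrm{KL}(P''\|P')+\mathrm{KL}(D''\|D'). \tag{6}$$

First take $P''=(1+tu)P'$ and $D''=(1-tv)D'$, where $u,v$ have mean zero and variance one. As $t\to0$, the right side of (6) is $t^2(1-\lambda\mathbb E[uW^\circ v])+O(t^3)$. Hence $\|W^\circ\|\le\alpha/\ell$. Also $\|W^\circ\|_2^2\le\|W\|_2^2\le\alpha$ and $\|W-W^\circ\|_2\le C\alpha$. Proposition 1(a) now gives (4).

Next let $P'',D''$ be $P',D'$ conditioned on parts $S,T$ of the partitions defining $f$. By (6), the mean of $-W^\circ$ on $S\times T$ is at most $\lambda^{-1}\ln\frac1{P'(S)D'(T)}$. Each partition has entropy at most $m$, so
$$\mathbb E[W^\circ f]=\mathbb E[-W^\circ(1-f)]\le2m\alpha/\ell .$$
Together with $W\le W^\circ+4\alpha+(r_1-2\alpha)_++(r_2-2\alpha)_+$, this gives (5). □

**Lemma 10 (Cancellation)** *Let $\ell\ge1$ be an integer. Suppose that $0\le W\le 1$, that $\mathbb EW\le\alpha\le1/64$, and that (5) holds. Then some convex combination $T$ of $\ell$-bit sign matrices satisfies*
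$$\|WA-64\alpha(1-W)T\|_\square\le C\alpha/\sqrt\ell .$$

**Proof:** Let $B$ be a convex combination of rank-one sign matrices. By the minimax theorem it suffices to find $T$, depending on $B$, with
$$\mathbb E\big[(WA-64\alpha(1-W)T)\,B\big]\le C\alpha/\sqrt\ell. \tag{7}$$
Let $B_m$ be the average of $m$ independent samples from the combination defining $B$. It is an $m$-bit matrix.

For $j\ge0$ with $b_j:=2^j/\sqrt\ell\le1$, take $m=\lceil16(j+1)/b_j^2\rceil$. Then $m/\ell\le17(j+1)4^{-j}$. At each entry, Hoeffding's inequality gives
$$\Pr[|B_m-B|\ge b_j/2]\le2e^{-2(j+1)}\le\min\{1/2,\,4^{-j}\}.$$
Apply (5) to $f=\mathbf 1\{|B_m|\ge3b_j/2\}$ and average over the samples. This yields
$$\mathbb E\big[W\mathbf 1\{|B|\ge2b_j\}\big]\le8\alpha\big(\Pr[|B|\ge b_j]+18(j+1)4^{-j}\big).$$
Pointwise we have $|B|\le2b_0+\sum_j2b_j\mathbf 1\{|B|\ge2b_j\}$ and $\sum_jb_j\mathbf 1\{|B|\ge b_j\}\le2|B|$. Since $\sum_j(j+1)2^{-j}$ converges,
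$$\mathbb E[W|B|]\le32\alpha\,\mathbb E|B|+C\alpha/\sqrt\ell .$$
Write $|B|=W|B|+(1-W)|B|$ on the right and use $32\alpha\le1/2$. We obtain
$$\mathbb E[WAB]\le\mathbb E[W|B|]\le64\alpha\,\mathbb E[(1-W)|B|]+C\alpha/\sqrt\ell. \tag{8}$$

Let $T$ be the expectation of $\mathrm{sgn}B_\ell$ over the samples, with $\mathrm{sgn}\,0=1$. Since $B\,\mathrm{sgn}B_\ell\ge|B|-2|B-B_\ell|$, we have $TB\ge|B|-2/\sqrt\ell$ at every entry. With (8), this proves (7). □

**Lemma 11 (Return to product distributions)** *Let $n\ge1$ be an integer. Suppose that $|z|\le\beta\le1$ entrywise and that $\|z\|\le\delta:=n^{-8}e^{-n\beta^2}$. Then*
$$\Delta(A)\le C\big(\|(1+z)A\|_\square+n^{-1/2}\big).$$

**Proof:** We may assume that $n$ is large, since $\Delta(A)\le1$. Put $F=(1+z)A$ and $\kappa=\|F\|_\square$. Condition $P,D$ as described after Theorem 2, so that $\|F\|\le8\kappa$ and $\|z\|\le2\delta$.

The row means $r_h$ of $z$ now satisfy $\mathbb Er_h^2\le4\delta^2$. So the event $|r_h|\le\sqrt\delta$ has probability at least $1/2$, and we condition $P$ on it. By Proposition 1(b), we arrive at
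$$\|F\|\le16\kappa,\qquad Q(z)\le16\delta^2,\qquad |r_h|\le\sqrt\delta\le n^{-4}\ \text{ for all }h.$$

Draw $x_1,\dots,x_n$ independently from $D$, and put
$$\pi(h)=P(h)\prod_{i}(1+z(h,x_i)),\qquad Z=\sum_h\pi(h).$$
We will use the prior $\pi/Z$ and the empirical distribution of the $x_i$.

*Correlations under $\pi$.* For $I\subseteq[n]$ of size 0 or 2, let
$$Y_I=\sum_h\pi(h)\prod_{i\in I}A(h,x_i)-\mathbb E_h\prod_{i\in I}F(h,x_i).$$
Put $n'=n-|I|$ and $\zeta_{hh'}=\mathbb E_xz(h,x)z(h',x)$. By independence of the sample,
$$\mathbb EY_I^2=\mathbb E_{h,h'}\big(\mathbb E_xF(h,x)F(h',x)\big)^{|I|}\Big[(1+r_h+r_{h'}+\zeta_{hh'})^{n'}-(1+r_h)^{n'}-(1+r_{h'})^{n'}+1\Big].$$
The first factor is at most 16. If $|\zeta_{hh'}|\le\sqrt\delta$, the bracket is $O(n^{-3})$. The remaining pairs have probability at most $Q(z)/\delta\le16\delta$. For them the bracket is $O(e^{n\beta^2})$, because $|\zeta_{hh'}|\le\beta^2$. Thus $\mathbb EY_I^2\le Cn^{-3}$. Since $Z=1+Y_\emptyset$, with probability $1-o(1)$ we have
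$$Z\ge1/2,\qquad\sum_{i\ne j}|Y_{\{i,j\}}|\le n. \tag{9}$$

*The sampled columns of $F$.* Write $F_i=F(\cdot,x_i)\in L^2(P)$, and let
$$S=\max_{v\in\{\pm1\}^n}\Big\|\sum_iv_iF_i\Big\|_{L^2(P)}=\sup_{\|f\|_{L^2(P)}\le1}\sum_i|\langle f,F_i\rangle| .$$
For fixed $f$, each summand has expectation at most $\|F\|$. Symmetrization and the contraction principle [13], with independent random signs $\varepsilon_i$, give
$$\mathbb ES\le n\|F\|+2\,\mathbb E\Big\|\sum_i\varepsilon_iF_i\Big\|_{L^2(P)}\le16n\kappa+4\sqrt n .$$

Fix a sample for which (9) holds and $S\le2\,\mathbb ES$. For every $v\in\{\pm1\}^n$, expanding the square gives
$$\sum_h\pi(h)\Big(\sum_iv_iA(h,x_i)\Big)^2\le nZ+S^2+n .$$
By Cauchy–Schwarz, under $\pi/Z$ and the empirical distribution,
$$\|A\|_\square\le n^{-1}(3n+2S^2)^{1/2}\le C(\kappa+n^{-1/2}).\qquad\square$$

**Proof of Theorem 7:** By (1), we always have $1\ge\mathrm{adv}_M\ge\Delta(A)\ge\sqrt{\sigma(A)}/8$. We may therefore assume that $\sigma$, or $\Delta$ in part 2, is below a small absolute constant. Then $M$ is large.

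*Upper bounds.* Apply Theorem 5 with $\gamma=C(\sigma^{1/4}+\sqrt{\sigma L})$ for part 1, and with $\gamma=C\Delta\sqrt L$ for part 2. If $\gamma\ge1$, use the trivial bound instead. The term $M^{-1/2}$ is at most $\sigma$, respectively $\Delta$. This proves the upper bound in part 2, and in part 1 whenever $L$ is at least a constant multiple of $\sigma^{-1/8}$.

For smaller $L$, apply Theorem 6 with $q=\lfloor(ca/\sigma)^{1/3}\rfloor$, where $c$ is the constant of that theorem. The condition $q\ge a^3$ holds when $a^8\le c/\sigma$. The resulting class is $\sigma$-informative and has advantage $O(a/q+\sigma)=O((\sigma L^2)^{1/3})$.

*Lower bounds in the first two regimes.* Fix $A,P,D$, and put $\alpha=\mathrm{adv}_M(A;P,D)$ and $\ell=\lfloor L/8\rfloor$. Take $W$ from Lemma 8 and set $R=(1-W)A$. Pass to the distributions of Lemma 9. By Proposition 1(b), $\|R\|\le M^{-3/8}$. Since $A=WA+R$, Proposition 1(a) and (4) give
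$$\sigma(A)\le Q(A)\le8Q(W)+8Q(R)\le C\big(\alpha^4+\alpha^3/L^2+M^{-3/4}\big).$$
In part 1 we have $M^{-3/4}\le\sigma^{3/2}$, so the last term can be absorbed on the left. Hence
$$\alpha\ge c\min\{\sigma^{1/4},(\sigma L^2)^{1/3}\},$$
as required for $L\le\sigma^{-1/2}$.

*Lower bound in part 2.* Use the same construction of $W$, $R$ and the new distributions. Now $\alpha\ge\Delta\ge M^{-1/200}$, and we may assume that $\beta:=64\alpha\le1$. Take $T$ from Lemma 10 and put $z=-\beta TR$. Then $|z|\le\beta$ and
$$(1+z)A=R+\big(WA-\beta(1-W)T\big).$$
It follows that
$$\|(1+z)A\|_\square\le M^{-3/8}+C\alpha/\sqrt\ell\le C\alpha/\sqrt L .$$

Entrywise multiplication by an $\ell$-bit sign matrix increases the operator norm by a factor of at most $2^{\ell/2}$. Indeed, on each of at most $2^\ell$ groups of rows it only changes the signs of columns. By convexity, $\|z\|\le2^{\ell/2}M^{-3/8}\le M^{-1/4}$.

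Let $n=\lfloor L/(8\beta^2)\rfloor$. Then $n\le LM^{1/100}$, so for large $M$,
$$n^8e^{n\beta^2}\le L^8M^{0.08+0.125}\le M^{1/4}.$$
Lemma 11 applies and gives $\Delta\le\Delta(A)\le C\alpha/\sqrt L$.

*Lower bound in the third regime.* By (1), a $\sigma$-informative class has $\Delta(A)\ge\sqrt\sigma/8$. For small $\sigma$, the condition $L\ge\sigma^{-1/2}$ implies $M\ge(8/\sqrt\sigma)^{200}$. Part 2 then gives $\alpha\ge c\min\{1,\sqrt{\sigma L}\}$. □

## 5 Discussion

### 5.1 Relation to the original definition

In [20] the variance of $d(h,h')$ is required to be bounded below for almost every $h$, and the bound must survive restriction of the distributions. This needs interpretation, since the variance vanishes on a single hypothesis. The argument in [20] uses only the second moment about $1/2$, as we do.

One could instead require a second moment bound for each individual $h$ under all reweightings. By convex separation, this already says that every $h$ has a large margin in the feature map $x\mapsto A(\cdot,x)\in L^2(P)$. It also excludes thresholds on a line: on the two points adjacent to one threshold, that threshold is uncorrelated with all the others. Definition 4 keeps such geometric examples. By Forster's bound [5], any finite class of homogeneous half-spaces in $\mathbb R^d$ has $\|A\|\ge1/d$ under all $P,D$, and is therefore $d^{-4}$-informative.

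The hard classes used for part 1 of Theorem 7 can also be given the pointwise variance required in [20] under the uniform distributions. Hoeffding's inequality shows that the following hold with probability $1-o(1)$, for rows and for columns.

- In Theorem 5, all pairwise correlations are at least $\gamma^2/2$.
- In Theorem 6, every word meets at least a fraction $a/(4q)$ of the words, and has correlation at least $1/(4q)$ with each of them.

So every individual second moment is $\Omega(\sigma)$. Now replace $A$ by $\left(\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right)$. This turns the second moments into variances, preserves $\sigma(A)$, and does not increase the advantage.

Whenever the advantage is below $1/2$, the direct and dual VC-dimensions of these classes are both $\Theta(L)$. The upper bound is $\log_2(2N)$. The lower bound holds because a class of VC-dimension $d$ has a $1/4$-cover of size $2^{O(d)}$ [7], and such a cover gives advantage $1/2$.

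Taking $M=\lceil\sigma^{-3}\rceil$, we get classes of VC-dimension $\Theta(\log(1/\sigma))$ on which every embedding in $\mathbb R^M$ has error at least $1/2-O\big((\sigma\log^2(1/\sigma))^{1/3}\big)$. Theorem 5 of [20] therefore fails under our reading. The calculation in its Lemma 8 is valid on average over the input, but not for each input.

### 5.2 Relation to weak learning and statistical queries

A resemblance between informative classes and weak learning is noted in [20]. Part 2 of Theorem 7 measures how far it goes. If some rank-one sign matrix has advantage $\Delta$ under each *joint* distribution on $\mathcal H\times\mathcal X$, then majority voting [6] gives small constant error in dimension $O(\Delta^{-2})$. If this is assumed only for *product* distributions, then $\log M$ takes the place of $M$.

Sherstov [17] showed that $1/\Delta(A)$ is polynomially related to the SQ dimension, and in particular that the latter is $O(\Delta(A)^{-2})$. With $\gamma=1/10$, Theorem 5 thus gives a class of SQ dimension $O(\log M)$ on which every embedding in $\mathbb R^M$ has error at least $0.4$. This contradicts Theorem 4.1 of [12] as stated, which asserts that dimension polynomial in the SQ dimension gives arbitrarily small constant error under any prior.

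### 5.3 Remaining questions

We have not determined the guaranteed advantage below the polynomial thresholds on $M$ in Theorem 7. Our hard classes are also random, and the theorem says nothing negative about particular classes such as decision trees or neural networks.
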